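# Testing for the Markov Property in Time Series beyond Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of the Markov property that use learned conditional distributions are doubly robust, and their validity requires the learner to converge faster than $T^{-1/4}$. We show that this requirement is intrinsic only to dependence at lag two. At lag $q$ we construct a statistic whose bias is the $q$th power of the learning error, and whose leading term is that of the doubly robust oracle. Given a learner with error $o_p(T^{-\kappa})$, for a known but arbitrarily small $\kappa>0$, the resulting test has exact asymptotic size. It is consistent against every non-Markov law satisfying our regularity conditions. It detects memory that first appears at lag $q$ at the rate $T^{-1/2}+T^{-q\kappa}$, and we prove that this rate is optimal. For $\gamma$-Hölder densities in dimension $d$, we further show that root-$T$ detection at lag $q$ is possible if $\gamma>d/(2q)$ and impossible if $\gamma<d/(2q)$.

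## 1 Introduction

A nonparametric test of the Markov property has to account for an unknown transition law. Aït-Sahalia, Fan and Jiang (2010) and Chen and Hong (2012) estimated it by local smoothing. Shi et al. (2020) combined a forward and a backward learner in a doubly robust statistic. Zhou, Shi, Li and Yao (2023), hereafter ZSLY, developed this approach for time series using mixture density networks.

The main results of ZSLY, their Theorems 5 and 6, give asymptotic size $\alpha$ and power against weak conditional dependence exceeding $(\log T/T)^{1/2}$. Both require generators that converge at a rate $T^{-\kappa_0}$ with $\kappa_0>1/4$. The recent conditional independence test of Xie et al. (2027) has power against root-$T$ local alternatives, but it also needs the product of two errors to be $o(T^{-1/2})$. This condition is demanding. In the three examples of ZSLY, the reported rates meet it when the smoothness exceeds $d/2$, when it exceeds $2.69d$, and never.

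One might expect the condition to be unavoidable. For the expected conditional covariance, the product of two errors cannot be improved with black-box learners (Balakrishnan, Kennedy and Wasserman, 2023), and root-$T$ estimation fails below smoothness $d/4$ (Robins et al., 2009). However, a Markov chain satisfies a conditional independence at every intermediate time, and each of these yields one more factor of the learning error. This observation leads to three contributions.

First, we extend the size guarantee of ZSLY from $\kappa_0>1/4$ to every $\kappa_0>0$ (Theorem 4). The same test is consistent against all fixed alternatives satisfying our assumptions, which theirs is not. It detects memory that first appears at lag $q$ at the rate
$$T^{-1/2}+T^{-q\kappa},$$
with no logarithmic loss in a fixed direction (Theorem 5). The doubly robust bias is instead of order $T^{-2\kappa}$ at every fixed lag. The gain is therefore polynomial whenever $q\ge3$ and $\kappa<1/4$.

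Second, we prove that no test can improve this rate. The lower bound holds at every lag, in every nondegenerate direction, and around every nonatomic chain whose density ratio is bounded above and below (Theorem 6).

Third, we remove the black box and show that the smoothness threshold for root-$T$ detection at lag $q$ is $d/(2q)$ (Theorem 7). At $q=2$, the exponents in Theorems 6 and 7 agree with the known ones for independent data. To our knowledge they are new for every $q\ge3$.

Several ingredients come from earlier work. Higher-order bias correction was developed by Robins et al. (2008) and Mackey, Syrgkanis and Zadik (2018). The closest construction is that of Shi et al. (2021), who repeatedly debias an off-policy value estimate using a learned density ratio. Our alternating sum is modelled on Boolean cumulants (Speicher and Woroudi, 1997). Theorem 6 hides a latent variable in the fine structure of an observed one, in the spirit of Shah and Peters (2020). Theorem 7 uses undersmoothed fits on separate samples, as in Newey and Robins (2018), and random-sign mixtures, as in Robins et al. (2009).

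Section 2 introduces the statistic, Section 3 the test, and Section 4 its guarantees. Proofs are in the Appendix. The paper is theoretical and reports no numerical study.

## 2 Hypotheses and Test Statistic

### 2.1 Hypotheses

We observe $X_1,\dots,X_T$ from a strictly stationary series in $\mathbb R^d$ with marginal law $\pi$. Let $\mu_j$ be the law of $(X_0,\dots,X_j)$, and suppose that $\mu_1$ has a density $K$ with respect to $\pi\otimes\pi$. The Markov chain with the same pair law has finite-dimensional laws
$$\bar\mu_j(dx)=\prod_{i=1}^jK(x_{i-1},x_i)\prod_{i=0}^j\pi(dx_i).$$
The Markov property and its negation are
$$H_0:\ \mu_j=\bar\mu_j\text{ for all }j,\qquad H_A:\ \mu_j\ne\bar\mu_j\text{ for some }j.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\pi)$, and also use $\|\cdot\|$ for the operator norm. For a kernel $H$, let $P_Hv(x)=\int H(x,y)v(y)\pi(dy)$. Then $P=P_K$ and its adjoint $P^*$ are the forward and backward conditional expectations.

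A *word* of lag $q\ge2$ is a sequence $w=(w_0,\dots,w_q)$ of measurable functions with values in $[-1,1]$, called its letters. A word is *trigonometric* if every letter is $\cos(\omega^\top x)$ or $\sin(\omega^\top x)$ for some $\omega\in\mathbb Q^d$. Define
$$\lambda_w(x)=\{w_0(x_0)-P^*w_0(x_1)\}\prod_{i=1}^{q-1}w_i(x_i)\,\{w_q(x_q)-Pw_q(x_{q-1})\},\qquad S(w)=\int\lambda_w\,d\mu_q .$$

**Theorem 1.** *Under $H_0$, $S(w)=0$ for every word. Under $H_A$, let $q$ be the least integer with $\mu_q\ne\bar\mu_q$. Then $S(w)\neq0$ for some trigonometric word of lag $q$.*

ZSLY use words with $w_1=\dots=w_{q-1}=1$. They suggest interior weights in a remark after their Theorem 6.

We measure the memory up to lag $j$ by
$$D_j=\sup\Big|\int u(x_0)\prod_{0<i<l}w_i(x_i)\,v(x_l)\,d(\mu_l-\bar\mu_l)\Big|,$$
where the supremum is over $1\le l\le j$, $|w_i|\le1$ and $\|u\|,\|v\|\le1$. Thus $D_1=0$ and $D_j\le2$, and $D_j=0$ exactly when $\mu_j=\bar\mu_j$.

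### 2.2 Higher-order robust test statistic

Fix an integer $m\ge2$. Put $m_q=\min(m,q)$ and $\mathcal C=\{1,\dots,m_q-1\}\cup\{q\}$. For $J\subseteq\mathcal C$, cut $\{0,\dots,q\}$ between $j-1$ and $j$ for each $j\in J$. This leaves intervals $I_0,\dots,I_r$ with $r=|J|$, which we call *pieces*. For a law $\nu$ of $(x_0,\dots,x_q)$ with marginals $\nu_I$, and a bounded kernel $H$, set
$$\Psi_w(\nu,H)=\sum_{J\subseteq\mathcal C}(-1)^{|J|}\int\prod_{i=0}^qw_i(x_i)\prod_{j\in J}H(x_{j-1},x_j)\,d(\nu_{I_0}\otimes\cdots\otimes\nu_{I_r}).\tag{1}$$
Each term draws the pieces independently and rejoins them with the weight $H$. Let $W_i$ denote multiplication by $w_i$.

**Theorem 2.** *Let $\Delta_j=P-P_H$ for $j\in\mathcal C$, and $\Delta_j=P$ otherwise. Under $H_0$,*
$$\Psi_w(\mu_q,H)=\langle w_0,\Delta_1W_1\Delta_2\cdots W_{q-1}\Delta_qw_q\rangle .$$
*In particular, $|\Psi_w(\mu_q,H)|\le\|P-P_H\|^{m_q}$.*

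Let $\hat\mu$ be the empirical law of the windows $(X_{t-q},\dots,X_t)$, $T-n<t\le T$, and let $\hat K$ estimate $K$. Our statistic and the doubly robust oracle are
$$\hat S(w)=\Psi_w(\hat\mu,\hat K),\qquad S^*(w)=\int\lambda_w\,d\hat\mu .$$
For $m=2$, $\hat S(w)$ is an average of products of forward and backward residuals, as in ZSLY.

**Example 1.** Let $u$ take the values $\pm1$ and have mean zero. Take $K(x,y)=1+\rho u(x)u(y)$ with $0<\rho<1$, $H(x,y)=K(x,y)-\varepsilon u(x)u(y)$, and $w=(u,1,\dots,1,u)$. The bias in Theorem 2 is $\varepsilon^{m_q}\rho^{q-m_q}$. For $m=2$, it exceeds the sampling error at every fixed lag once $\varepsilon\gg T^{-1/4}$.

## 3 Testing Procedure

### 3.1 Learning the density ratio

Fix $L\ge2$, and let $T_0=\lfloor T/L\rfloor$ and $g=\lceil\log^2T\rceil$. We learn $K$ from $X_1,\dots,X_{T_0}$ by any method.

One option needs only a forward generator with an explicit density, such as a mixture density network. Suppose the transition density $f^*(y|x)$ lies in $[A_0^{-1},A_0]$ on $\mathcal X\times\mathcal X$, where $\mathcal X$ is the state space. Fit $\hat f$ on the first half of the training data and truncate it to this range. Let $\hat p(y)$ be the average of $\hat f(y|X_t)$ over $T_0/2+g<t\le T_0$, and put
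$$\hat K(x,y)=\hat f(y|x)/\hat p(y).\tag{2}$$

### 3.2 Testing Markov property

**Algorithm 1.** The inputs are a level $\alpha\in(0,1)$, an exponent $\kappa\in(0,1/4]$, and words $w^{(1)},\dots,w^{(B)}$ with lags $q_b\le Q$.

1. Set $m=\lceil1/(2\kappa)\rceil$ and $n=T-T_0-g-Q$.
2. Fit $\hat K$ on $X_1,\dots,X_{T_0}$.
3. Compute
$$\hat S=\max_{b:\,q_b\ge m}\big\{\sqrt n\,|\hat S(w^{(b)})|-8\sqrt{\log b}\big\}.$$
4. For $w=w^{(b)}$, estimate $Pw_q(x)$ by $\int\hat K(x,x_q)w_q(x_q)d\hat\mu$ and $P^*w_0(y)$ by $\int\hat K(x_0,y)w_0(x_0)d\hat\mu$. Truncate both to $[-1,1]$, and let $\hat\lambda_{b,t}$ be the resulting estimate of $\lambda_w(X_{t-q},\dots,X_t)$. With independent standard normal $e_t$, let $\hat c_\alpha$ be the conditional $(1-\alpha)$ quantile of
$$\max_{b:\,q_b\ge m}\Big\{\Big|n^{-1/2}\sum_te_t\hat\lambda_{b,t}\Big|-8\sqrt{\log b}\Big\}.$$
5. Reject $H_0$ if $\hat S>\hat c_\alpha$, or if $|\hat S(w^{(b)})|>T^{-q_b\kappa}$ for some $b$ with $q_b<m$.

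At lags $q\ge m$ the bias is negligible, so these words are calibrated by the bootstrap. At shorter lags the threshold dominates the bias. The additive penalty follows the idea of Dümbgen and Spokoiny (2001), and its constant is chosen for convenience. The empirical version of recursion (A2) below evaluates (1) with $m_q$ multiplications of a vector by an $n\times n$ matrix.

### 3.3 Determining Markov order

By stationarity, the series is Markov of order at most $k$ if and only if the nonoverlapping blocks $(X_{(t-1)k+1},\dots,X_{tk})$ form a first-order chain. We use nonoverlapping blocks because overlapping ones generally have no density ratio. Apply Algorithm 1 for $k=1,2,\dots$, and stop at the first acceptance. If the conditions of Theorems 4 and 5(ii) hold for each block series up to the true order, that order is selected with probability tending to $1-\alpha$.

## 4 Theory

### 4.1 Convergence rate of the statistic

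Unless stated otherwise, the law, the dimension and the words may vary with $T$, while the constants in the assumptions stay fixed.

**Assumption 1.** (i) The $\beta$-mixing coefficients satisfy $\beta(t)\le c_1e^{-c_2t}$ for $t\ge1$, with $c_1,c_2>0$. (ii) $K\le A$.

**Assumption 2.** $|\hat K|\le A$, and $\varepsilon:=\|P_{\hat K}-P\|=o_p(T^{-\kappa})$.

The mixing condition is that of ZSLY. The next lemma derives the other conditions from a generator rate and the two-sided density bounds used in their proofs.

**Lemma 1.** *Suppose Assumption 1(i) holds, $A_0^{-1}\le f^*\le A_0$, and $\|\hat f-f^*\|_{L_2(dx\,dy)}=O_p(T^{-\kappa_0})$. Then Assumptions 1(ii) and 2 hold for (2), with $A=A_0^2$ and any $\kappa\in(0,1/4]$ smaller than $\kappa_0$.*

The regime of ZSLY thus corresponds to $\kappa=1/4$ and $m=2$. Their test and ours both require a known lower bound on the rate exponent.

**Assumption 3.** (i) $B$ is at most polynomial in $T$, $Q\le\rho_0T$ with $\rho_0<1-1/L$, and each word has at most $\log T$ letters different from $1$. (ii) $q_1\ge m$ and $\mathbb E\lambda_{w^{(1)}}^2\ge c_3>0$.

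Part (i) allows lags proportional to $T$. Part (ii) imposes nondegeneracy on only one word.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3(i) hold, and let $\delta>0$. With probability tending to one, every word in the list satisfies*
$$|\hat S(w)-S^*(w)|\le C\big\{\varepsilon^{m_q}+\varepsilon T^{-1/2+\delta}+T^{-1+\delta}+(\varepsilon+D_{q-1})D_{q-1}\big\},$$
*where $q$ is its lag and $C$ is a constant.*

Under $H_0$, the bound is $o_p(T^{-1/2})$ for $q\ge m$ and small $\delta$. The additional robustness therefore costs nothing in asymptotic variance.

### 4.2 Consistency of the proposed test

**Theorem 4.** *Suppose Assumptions 1 to 3 hold. Under $H_0$, Algorithm 1 rejects with probability $\alpha+o(1)$.*

**Theorem 5.** *Suppose Assumptions 1, 2 and 3(i) hold. The rejection probability tends to one in each of the following cases.*

*(i) Some word $w=w^{(b)}$, of lag $q$ and with a bounded number of letters different from $1$, satisfies*
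$$|S(w)|\gg\sqrt{\frac{1+\log b}{T}}+T^{-q\kappa}+(T^{-\kappa}+D_{q-1})D_{q-1}.\tag{3}$$

*(ii) The law is fixed and not Markov, and every trigonometric word is in the list for all sufficiently large $T$.*

The last term of (3) accounts for memory at lower lags. It vanishes at the first lag where the Markov property fails. It is also negligible for local alternatives with $D_{q-1}=O(|S(w)|)$ and $S(w)\to0$. The power condition of ZSLY has no such term, and we do not claim that (3) covers every drifting sequence allowed by their condition. For fixed alternatives, part (ii) needs no separation condition.

**Example 2 (weak regime switching).** Let $Z_t$ be a symmetric Markov chain on $\{\pm1\}$ with autocorrelations $\rho^j$, $0<\rho<1$. Given this chain, draw the $X_t$ independently with $\pi$-densities $1+\sqrt\eta\,Z_tu$, where $|u|\le1$ and $\int u\,d\pi=0$. For fixed $q$, the density of $\mu_q-\bar\mu_q$ is
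$$\eta\sum_{j-i\ge2}\rho^{j-i}u(x_i)u(x_j)+O(\eta^2).$$
Hence $D_{q-1}=O(\eta)$, and
$$S(w_0,1,\dots,1,w_q)=\eta\rho^q\langle w_0,u\rangle\langle w_q,u\rangle+O(\eta^2).$$
Suppose that such a word of lag $m$, with both inner products nonzero, has a fixed place in the list. Then the test detects every $T^{-1/2}\ll\eta\ll1$, however small $\kappa$ is.

### 4.3 Optimality

We first use the framework of Balakrishnan et al. (2023), in which the test is given a learned kernel $K_0$ and a guarantee on its error.

**Theorem 6.** *Fix a stationary Markov chain with nonatomic marginal $\pi$ and density ratio $K_0\in[A_0^{-1},A_0]$. Fix a word $w$ of lag $q$ with $\mathbb E\lambda_w^2>0$ under this chain. Let $0<\eta_T=o(T^{-1/2}+T^{-q\kappa})$. For large $T$ there are stationary laws $\mathbb P_{1,T}$ that satisfy Assumption 1, have marginal $\pi$, and obey*
$$K=K_0,\qquad D_{q-1}=0,\qquad S(w)=\eta_T,$$
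*such that the following holds.*

*Suppose a test rejects with probability at most $\alpha+o(1)$ along every sequence of stationary Markov chains with marginal $\pi$, $K\in[(2A_0)^{-1},2A_0]$ and $\|K-K_0\|_{L_2(\pi\otimes\pi)}=o(T^{-\kappa})$. Then its power under $\mathbb P_{1,T}$ is at most $\alpha+o(1)$.*

All these laws satisfy Assumptions 1 and 2 with $\hat K=K_0$. Theorems 4 to 6 therefore identify $T^{-1/2}+T^{-q\kappa}$ as the exact detection rate.

We next replace the learning guarantee by smoothness. Fix $d$, $\gamma>0$ and $A_0>1$. Let $\mathcal H_\gamma$ be the class of stationary laws on $[0,1]^d$ that satisfy Assumption 1(i), and for which the Lebesgue density of $(X_0,X_1)$ lies in $[A_0^{-1},A_0]$ and has $\gamma$-Hölder norm at most $A_0$.

**Theorem 7.** *Fix a word $w$ of lag $q$.*

*(i) Let $\gamma>d/(2q)$. There is a statistic $\tilde S(w)$ such that $\tilde S(w)=S^*(w)+o_p(T^{-1/2})$, uniformly over the laws in $\mathcal H_\gamma$ with $D_{q-1}\le T^{-1/2}\log T$. Over these laws, the test that rejects when $\sqrt n|\tilde S(w)|>5\alpha^{-1/2}$ has asymptotic level at most $\alpha$, and its power tends to one if $|S(w)|\gg T^{-1/2}$.*

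*(ii) Let $\gamma<d/(2q)$. Suppose $w$ is trigonometric, $w_0$ and $w_q$ are nonconstant, and no letter is identically zero. Let $0<\eta_T=o(T^{-2q\gamma/(2q\gamma+d)})$. Every test with level $\alpha+o(1)$ uniformly over the Markov chains in $\mathcal H_\gamma$ has power at most $\alpha+o(1)$ at some law in $\mathcal H_\gamma$ with $D_{q-1}=0$ and $|S(w)|\ge\eta_T$.*

The exponent in (ii) is smaller than $1/2$, so the threshold $d/(2q)$ is sharp. We do not settle the boundary case, and we do not claim that (ii) gives the exact rate below the threshold.

## Appendix: Proofs

Constants $C$ do not depend on $T$ and may change from line to line. Note that $\beta(g)$ is smaller than every power of $1/T$. The auxiliary Lemmas 2 and 3 are proved in Section A.9.

### A.1 Proof of Lemma 1

The marginal density $p(y)=\int f^*(y|x)p(x)dx$ and its estimate $\hat p$ both lie in $[A_0^{-1},A_0]$. Hence $K,\hat K\le A_0^2$, and $\mathcal X$ has volume at most $A_0$. Truncation does not increase the error of $\hat f$.

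At a total variation cost of $\beta(g)$, treat the two parts of the training data as independent. Given $\hat f$, the bias of $\hat p$ has $L_2$ norm at most $C\|\hat f-f^*\|_{L_2}$. Its integrated variance is $O(1/T)$, because the covariances are $O(\beta(t))$. Thus $\|\hat K-K\|_{L_2(\pi\otimes\pi)}=O_p(T^{-\kappa_0}+T^{-1/2})$, and this norm dominates $\varepsilon$. $\square$

### A.2 Proof of Theorem 1

Under $\bar\mu_q$, the last factor of $\lambda_w$ has mean zero given $x_0,\dots,x_{q-1}$. So $\int\lambda_w\,d\bar\mu_q=0$, which proves the first claim.

Now let $q$ be minimal with $\mu_q\ne\bar\mu_q$. The function $\lambda_w-\prod_iw_i$ is a sum of terms that each omit $x_0$ or $x_q$. Since $\mu_{q-1}=\bar\mu_{q-1}$, it follows that $S(w)=\int\prod_iw_i\,d(\mu_q-\bar\mu_q)$. If this vanished for all trigonometric words, the two characteristic functions would agree at rational points, and hence everywhere. $\square$

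### A.3 Proof of Theorem 2

For $I=[a,c]$, define an operator $G_I$ by
$$\langle u,G_Iv\rangle=\mathbb E\Big\{u(X_a)\prod_{i\in I}w_i(X_i)\,v(X_c)\Big\}.$$
The Cauchy–Schwarz inequality gives $\|G_I\|\le1$. For every stationary law,
$$\Psi_w(\mu_q,H)=\sum_{J\subseteq\mathcal C}(-1)^{|J|}\langle1,G_{I_0}P_HG_{I_1}\cdots P_HG_{I_r}1\rangle.\tag{A1}$$
Under $H_0$, $G_I$ equals $\bar G_I:=W_aPW_{a+1}\cdots PW_c$. Then (A1) is the expansion of the asserted product. The norm bound follows because $P$ and the $W_i$ are contractions. $\square$

### A.4 Proof of Theorem 3

At a total variation cost of $\beta(g)$, treat the training and evaluation data as independent. Condition on $H=\hat K$. Fix a word and write $D=D_{q-1}$. The numbers of pieces and of terms in (A1) are bounded in terms of $m$, so no constant below depends on $q$.

**Step 1: backward and forward functions.** Put $\psi_0=\varphi_q=1$, and define
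$$\psi_a=-P_H^*\sum_{a'}G_{[a',a-1]}^*\psi_{a'},\qquad\varphi_c=-P_H\sum_{c'}G_{[c+1,c']}\varphi_{c'}\tag{A2}$$
for $a\in\mathcal C$ and $c+1\in\mathcal C$, where the sums run over pieces. The terms of (A1) that contain the piece $I=[a,c]$ add up to $\langle\psi_a,G_I\varphi_c\rangle$. Since $|H|\le A$, the functions in (A2) are uniformly bounded.

Define $\bar\psi_a$ and $\bar\varphi_c$ in the same way, with $\bar G_I$ in place of $G_I$. The operator $E_I=G_I-\bar G_I$ has norm at most $D$ whenever $I\ne[0,q]$. Hence
$$\|\psi_a-\bar\psi_a\|+\|\varphi_c-\bar\varphi_c\|\le CD.$$

Next set $\psi_0^\circ=\varphi_q^\circ=1$, $\psi_1^\circ=-P^*w_0$ and $\varphi_{q-1}^\circ=-Pw_q$, and let all other $\psi_a^\circ$ and $\varphi_c^\circ$ be zero. Then
$$\lambda_w(x)=\sum_{I=[a,c]}\psi_a^\circ(x_a)\prod_{i\in I}w_i(x_i)\,\varphi_c^\circ(x_c).\tag{A3}$$
We have $\bar\varphi_{q-1}=-P_Hw_q$. For $c\le q-2$, the expansion used for Theorem 2 gives
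$$\bar\varphi_c=-P_HW_{c+1}\Delta_{c+2}\cdots W_{q-1}\Delta_qw_q,$$
which contains the factor $\Delta_q=P-P_H$. The backward functions behave symmetrically, because $1\in\mathcal C$. Therefore
$$\|\bar\psi_a-\psi_a^\circ\|+\|\bar\varphi_c-\varphi_c^\circ\|\le C\varepsilon.$$

**Step 2: bias.** Substitute $G_I=\bar G_I+E_I$ in (A1). By Theorem 2, the terms with no factor $E_I$ have a sum of absolute value at most $\varepsilon^{m_q}$. Terms with two or more such factors involve only proper pieces, and contribute $O(D^2)$.

The terms with exactly one such factor add up to $\sum_I\langle\bar\psi_a,E_I\bar\varphi_c\rangle$. Replace $\bar\psi_a,\bar\varphi_c$ by $\psi_a^\circ,\varphi_c^\circ$. This leaves the term $I=[0,q]$ unchanged, and changes each other term by $O(\varepsilon D)$. By (A3), the resulting sum is $\int\lambda_w\,d(\mu_q-\bar\mu_q)=S(w)$. Thus
$$|\Psi_w(\mu_q,H)-S(w)|\le\varepsilon^{m_q}+C(\varepsilon+D)D.\tag{A4}$$

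**Step 3: fluctuations.** Substitute $\hat\mu=\mu_q+(\hat\mu-\mu_q)$ in each factor of (1). The linear terms add up to $\int h\,d(\hat\mu-\mu_q)$, where $h$ is the right side of (A3) with $\psi_a,\varphi_c$ in place of $\psi_a^\circ,\varphi_c^\circ$. By Step 1,
$$\|h\|_\infty\le C,\qquad\|h-\lambda_w\|_{L_2(\mu_q)}\le C(\varepsilon+D).$$
The higher-order terms are boundedly many integrals of bounded kernels against $(\hat\mu-\mu_q)^{\otimes s}$, with $2\le s\le m+1$.

All these functions depend only on the endpoints of pieces and the positions of letters different from $1$. There are $O(\log T)$ such coordinates. Apply Lemma 2 with a large $p$, followed by Markov's inequality. Outside an event whose probability is smaller than any prescribed power of $1/T$,
$$\Big|\hat S(w)-\Psi_w(\mu_q,H)-\int\lambda_w\,d(\hat\mu-\mu_q)\Big|\le CT^{\delta/2}\{(\varepsilon+D)T^{-1/2}+T^{-1}\}.$$
A union bound makes this simultaneous over the list. Combining it with (A4) and the inequality $DT^{-1/2+\delta/2}\le D^2+T^{-1+\delta}$ finishes the proof. $\square$

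### A.5 Proof of Theorem 4

Write $\lambda_{b,t}=\lambda_{w^{(b)}}(X_{t-q_b},\dots,X_t)$. Under $H_0$, these are martingale differences for the natural filtration, bounded by $4$. Azuma's inequality gives
$$\mathbb P\big\{\sqrt n|S^*(w^{(b)})|>x+8\sqrt{\log b}\big\}\le2b^{-2}e^{-x^2/32},\qquad x\ge0.\tag{A5}$$
Under any law, the multiplier sums satisfy the same bound given the data, since they are centred normal with variance at most $16$.

**Step 1: reduction to the oracle.** Apply Theorem 3 with $\delta<\kappa$ and $D_{q-1}=0$. By (A5), $\max_b|S^*(w^{(b)})|=O_p\{(\log T/T)^{1/2}\}$. Since $(m-1)\kappa<1/2$,
$$\max_{b:\,q_b<m}T^{q_b\kappa}|\hat S(w^{(b)})|=o_p(1).$$
So the words with $q_b<m$ cause rejection with probability $o(1)$. Since $m\kappa\ge1/2$, we also have $\hat S=M_T+o_p(1)$, where $M_T$ is the same maximum formed from $S^*$.

**Step 2: the limit.** Redefine $\lambda_{b,t}=\hat\lambda_{b,t}=0$ when $q_b<m$ or $b>B$. The maxima may then be taken over all $b\ge1$, because their first terms are nonnegative. By a diagonal argument, it suffices to work along a subsequence on which $\mathbb E\lambda_{b,t}\lambda_{b',t}\to\Sigma_{bb'}$ for all $b,b'$. Lemma 2 gives $n^{-1}\sum_t\lambda_{b,t}\lambda_{b',t}\to\Sigma_{bb'}$ in probability.

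We use the following form of the martingale central limit theorem (McLeish, 1974). If a martingale difference array is bounded by a deterministic $o(1)$, and its sum of squares tends in probability to a constant $\sigma^2$, then its sum converges in law to $N(0,\sigma^2)$. By the Cramér–Wold device, every finite collection of the sums $n^{-1/2}\sum_t\lambda_{b,t}$ converges to the corresponding coordinates of a centred Gaussian sequence $(Z_b)$ with covariance $\Sigma$.

By (A5), restricting the maximum to $b\le b_0$ changes it with probability at most $2/b_0$. The same holds for the Gaussian sequence. Hence $M_T$ converges in law to
$$M=\max_b\{|Z_b|-8\sqrt{\log b}\},$$
and this maximum is almost surely attained. The law of $M$ has no atoms. Indeed, $M\ge|Z_1|>0$ almost surely by Assumption 3(ii), and no $|Z_b|$ has an atom at a positive number.

**Step 3: the bootstrap.** Fix $b$, and condition on $H=\hat K$ as in Section A.4. Before truncation, the error of the forward fit at $x$ is
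$$(P_H-P)w_q(x)+\int H(x,x_q)w_q(x_q)\,d(\hat\mu-\mu_q).$$
The empirical mean square of the first term has expectation at most $\varepsilon^2$. That of the second is the integral of a bounded kernel against $\hat\mu\otimes(\hat\mu-\mu_q)^{\otimes2}$, which is $o_p(1)$ by Lemma 2 with $s=2,3$. Truncation only reduces the error, and the backward fit is handled identically. Hence $n^{-1}\sum_t(\hat\lambda_{b,t}-\lambda_{b,t})^2=o_p(1)$.

The conditional covariances of the multiplier sums thus converge to $\Sigma_{bb'}$ in probability. Restricting to $b\le b_0$ as before shows that the conditional distribution function of the bootstrap maximum converges uniformly, in probability, to the continuous distribution function $F$ of $M$. So $F(\hat c_\alpha)\to1-\alpha$ in probability. Since $F(\hat S)$ is asymptotically uniform, $\mathbb P(\hat S>\hat c_\alpha)\to\alpha$. $\square$

### A.6 Proof of Theorem 5

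In case (i), $\lambda_{b,t}$ depends on the observations at times $t+U$, where $|U|$ is bounded. Suppose $t+U$ and $t'+U$ are at distance $j\ge1$. The splitting argument in the proof of Lemma 2 bounds the covariance of $\lambda_{b,t}$ and $\lambda_{b,t'}$ by $C\beta(j)$. For a given $t$, each distance $j\ge0$ occurs for at most $2|U|^2$ values of $t'$. Therefore
$$S^*(w)-S(w)=O_p(T^{-1/2}).\tag{A6}$$
Theorem 3 and (3) now give $\hat S(w)/S(w)\to1$ in probability. The bootstrap version of (A5) bounds $\hat c_\alpha$ by a constant. By (3), the word therefore exceeds its threshold in Step 5 with probability tending to one, whether $q<m$ or $q\ge m$.

In case (ii), Theorem 1 supplies a fixed word with $S(w)\ne0$ and $D_{q-1}=0$, and case (i) applies. $\square$

### A.7 Proof of Theorem 6

Here $P$ and $\lambda_w$ refer to $K_0$. Put $\sigma^2=\mathbb E\lambda_w^2$ and $\theta=(\eta_T/\sigma^2)^{1/q}$. Define
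$$v_1(x,y)=w_0(x)-P^*w_0(y),\qquad v_q(x,y)=w_{q-1}(x)\{w_q(y)-Pw_q(x)\},$$
and $v_j(x,y)=w_{j-1}(x)$ for $1<j<q$. Then $\prod_jv_j(x_{j-1},x_j)=\lambda_w(x)$.

For large $T$, Lemma 3 applies with $K_j=\theta K_0v_j$. Let $\mathbb P_{1,T}$ be the resulting law. It satisfies Assumption 1 and has $K=K_0$, $D_{q-1}=0$ and $\mu_q=(1+\theta^q\lambda_w)\bar\mu_q$. Thus $S(w)=\theta^q\sigma^2=\eta_T$.

**Case 1: $q\kappa\ge1/2$.** Let $\Lambda_t$ be the likelihood ratio of $(X_1,\dots,X_t)$ under $\mathbb P_{1,T}$, relative to the chain $K_0$. By Lemma 3, $\Lambda_t=1$ for $t\le q$, and for $t>q$,
$$\Lambda_t=\Lambda_{t-1}+\theta^q\lambda_w(X_{t-q},\dots,X_t)\Lambda_{t-q}.$$
Under the chain, the increments are martingale differences. Hence $\mathbb E\Lambda_t^2$ is nondecreasing, and $\mathbb E\Lambda_t^2\le(1+16\theta^{2q})\mathbb E\Lambda_{t-1}^2$. Since $T\theta^{2q}\to0$, the chi-squared divergence tends to zero, which proves the claim.

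**Case 2: $q\kappa<1/2$.** Now $\theta=o(T^{-\kappa})$. We approximate the law of the sample under $\mathbb P_{1,T}$ by a mixture of admissible Markov chains. Fix $T$, and let $\tilde K$ be the kernel on $\mathbb R^d\times\mathcal Z$ from Lemma 3.

Take increasing finite partitions of $\mathbb R^d$ that generate the Borel sets. Let $\tilde K_N$ and $K_{0,N}$ be the averages of $\tilde K$ and $K_0$ over products of cells of the $N$th partition, under $\pi\otimes\pi$. Averaging preserves the bounds and the property of integrating to one in each argument. By martingale convergence, these averages converge in $L_2$. Since the kernels are bounded, the $T$-point law of the chain $\tilde K_N$ converges in total variation to that of $\tilde K$.

As $\pi$ is nonatomic, we can split each cell into $N'$ groups of equal mass, and each group into $|\mathcal Z|$ parts of equal mass. Label the parts of each group by a uniformly random bijection onto $\mathcal Z$, independently across groups. Let $\xi(x)$ be the label of $x$, and set
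$$K_\xi(x,y)=\tilde K_N\{(x,\xi(x)),(y,\xi(y))\}.$$
The labels are exactly balanced in every cell. So each $K_\xi$ defines a stationary Markov chain with marginal $\pi$. Moreover, $|K_\xi-K_{0,N}|\le C\theta$.

If $x_1,\dots,x_T$ lie in distinct groups, their labels are independent and uniform. At such points, $\mathbb E_\xi\prod_tK_\xi(x_t,x_{t+1})$ equals the density of the observed coordinates under $\tilde K_N$. The remaining points have $\pi^{\otimes T}$-measure at most $T^2/N'$, and both densities are bounded by $(2A_0)^T$.

Choose $N$, and then $N'$, so large that $\|K_{0,N}-K_0\|_{L_2}\le1/T$ and the mixture is within $1/T$ of $\mathbb P_{1,T}$ in total variation. For large $T$, every $K_\xi$ lies in $[(2A_0)^{-1},2A_0]$ and is within $C\theta+1/T=o(T^{-\kappa})$ of $K_0$ in $L_2$. Consequently,
$$\mathbb P_{1,T}(\text{reject})\le\max_\xi\mathbb P_{K_\xi}(\text{reject})+1/T\le\alpha+o(1).\qquad\square$$

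### A.8 Proof of Theorem 7

#### Part (i)

We cut at all $q$ positions, so that $\mathcal C=\{1,\dots,q\}$, and use a separate undersmoothed estimate of $K$ at each cut. Take $Q=q$ and write $D=D_{q-1}$.

**Step 1: moment matrices.** Choose $\rho_1\in(d/(2q\gamma),1)$, and partition $[0,1]^d$ into $k\asymp T^{\rho_1}$ equal cubes. Let $\Phi(x)$ list a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lfloor\gamma\rfloor$, each element supported on one cube. Then $|\Phi(x)|^2\le Ck$, where $|\cdot|$ is the Euclidean norm.

For a coefficient vector $u$ with one block $u_R$ for each cube $R$, put $\|u\|_*=\sqrt k\max_R|u_R|$. We have
$$|u|\le\|u\|_*\le\sqrt k\,|u|,\qquad\|u\|_*\asymp\|u^\top\Phi\|_\infty,\qquad\Big\|\int\Phi f\,d\pi\Big\|_*\le C\|f\|_\infty.$$
Define
$$\Sigma=\mathbb E\,\Phi(X_0)\Phi(X_0)^\top,\quad\Gamma=\mathbb E\,\Phi(X_0)\Phi(X_1)^\top,\quad M_{[a,c]}=\mathbb E\,\Phi(X_a)\prod_{i=a}^cw_i(X_i)\,\Phi(X_c)^\top.$$
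These matrices and their transposes have bounded operator norms for $|\cdot|$, by Cauchy–Schwarz, and for $\|\cdot\|_*$, by the preceding bounds. The matrix $\Sigma$ is block diagonal, with eigenvalues in $[A_0^{-1},A_0]$.

Estimate any one of them by a sample average over a stretch of length at least $T/(Cg)$. For all deterministic $u,v$, the error $Z$ satisfies
$$\mathbb E|Zv|^2\le\tau k|v|^2,\qquad\mathbb E(u^\top Zv)^2\le\tau\|u\|_*^2|v|^2,\tag{A7}$$
with $\tau=T^{-1}\log^CT$. To see this, apply Lemma 2 with $s=p=1$, coordinatewise for the first bound. The second moments of the summands are at most $Ck|v|^2$ and $C\|u\|_*^2|v|^2$. The mixing remainder is negligible, because the sup norms are polynomial in $T$.

We divide the training data into $O(g)$ such stretches, separated by gaps of length $g$. At a total variation cost of $O\{g\beta(g)\}$, we treat them and the evaluation sample as independent.

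**Step 2: nearly unbiased kernels.** From independent estimates $\hat\Sigma_1,\dots,\hat\Sigma_g$, form
$$\hat\Omega=A_0^{-1}\sum_{l=0}^g\prod_{i=1}^l(\mathrm{Id}-\hat\Sigma_i/A_0).$$
Its mean $\Omega=\Sigma^{-1}\{\mathrm{Id}-(\mathrm{Id}-\Sigma/A_0)^{g+1}\}$ is block diagonal, and differs from $\Sigma^{-1}$ by less than any power of $1/T$. We repeatedly use the identity
$$\hat F_1\cdots\hat F_r-F_1\cdots F_r=\sum_iF_1\cdots F_{i-1}(\hat F_i-F_i)\hat F_{i+1}\cdots\hat F_r.\tag{A8}$$

The matrix $\mathrm{Id}-\Sigma/A_0$ is a contraction for both norms. Its estimates $\hat F$ satisfy $\mathbb E|\hat Fv|^2\le(1+\tau k)|v|^2$, and $g\tau k\to0$. By (A8) and independence, $\hat\Omega-\Omega$ therefore satisfies (A7), with a larger power of $\log T$ in $\tau$.

For $j=1,\dots,q$, form $\hat N_j=\hat\Omega\,\hat\Gamma\,\hat\Omega'$, using fresh stretches for every factor. Its mean is $N_j=\Omega\Gamma\Omega$, and by (A8) its error also satisfies (A7).

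Let $H(x,y)=\Phi(x)^\top\Omega\Gamma\Omega\,\Phi(y)$. With $\Sigma^{-1}$ in place of $\Omega$, this is the $L_2(\pi\otimes\pi)$ projection of $K$ onto the tensor product space. That projection acts cube by cube with well-conditioned Gram matrices, so it is bounded in sup norm. It also reproduces piecewise Taylor polynomials. Since $K$ has bounded $\gamma$-Hölder norm,
$$\varepsilon_1:=\|H-K\|_\infty\le Ck^{-\gamma/d}.$$

**Step 3: the statistic and its bias.** Call $[0,q]$, $[1,q]$, $[0,q-1]$ and $[1,q-1]$ the main pieces. Estimate their matrices $M_I$ using $\hat\mu$, and estimate every other $M_I$ on its own fresh stretch. Let $u_0$ satisfy $u_0^\top\Phi=1$. Writing $J=\{j_1<\dots<j_r\}$, define
$$\tilde S(w)=\sum_{J\subseteq\{1,\dots,q\}}(-1)^ru_0^\top\hat M_{I_0}\hat N_{j_1}\hat M_{I_1}\cdots\hat N_{j_r}\hat M_{I_r}u_0.$$
Every main piece contains the index $1$, so at most one of them occurs in each product. The factors of each product are thus independent, and $\mathbb E\tilde S(w)=\Psi_w(\mu_q,H)$. By (A4) with $m=q$, and since $\rho_1q\gamma/d>1/2$, this mean is $S(w)+o(T^{-1/2})$.

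**Step 4: fluctuations.** Apply (A8) to each product, and collect terms according to the centred factor:
$$\tilde S(w)-\mathbb E\tilde S(w)=\sum_Fu_F^\top(\hat F-F)\hat v_F.$$
Here $F$ runs over the $M_I$ and the $N_j$. The vector $u_F$ is the signed sum of the deterministic products to the left of $F$, and $\|u_F\|_*\le C$. The vector $\hat v_F$ is the signed sum of the random products to the right, and is independent of $\hat F$.

Let $v_F=\mathbb E\hat v_F$. By (A7) and (A8), $|v_F|\le C$ and $\mathbb E|\hat v_F-v_F|^2\le C\tau k$. Replacing $\hat v_F$ by $v_F$ therefore costs $O_p(\tau\sqrt k)=o_p(T^{-1/2})$.

It remains to treat the linear terms. For $F=M_{[a,c]}$ we have $u_F^\top\Phi=\psi_a$ and $v_F^\top\Phi=\varphi_c$, in the notation of (A2). For $F=N_j$ we have, up to sign,
$$u_F=\int\Phi\sum_aG_{[a,j-1]}^*\psi_a\,d\pi,\qquad v_F=\int\Phi\sum_cG_{[j,c]}\varphi_c\,d\pi.$$
Replacing every $G_I$ by $\bar G_I$ changes these vectors by $O(D)$ in $|\cdot|$, and hence by $O(\sqrt kD)$ in $\|\cdot\|_*$. After this replacement, the sums collapse into products as in Theorem 2. The numbers of factors $P-P_H$ on the left and on the right are

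- $(a-1)_+$ and $(q-c-1)_+$ for $M_{[a,c]}$;
- $j-1$ and $q-j$ for $N_j$.

Each such factor, and its adjoint, has norm at most $\varepsilon_1$ on $L_\infty$. At least one occurs unless $F$ belongs to a main piece.

Put $\varepsilon_2=\varepsilon_1+\sqrt kD$, which is polynomially small in $T$. Outside the main pieces, $\|u_F\|_*|v_F|\le C\varepsilon_2$. By (A7), these terms are $O_p(\varepsilon_2\sqrt\tau)=o_p(T^{-1/2})$.

The four main terms add up to $\int h\,d(\hat\mu-\mu_q)$. By Step 1 of Section A.4, $h$ is bounded and $\|h-\lambda_w\|_{L_2(\mu_q)}\le C\varepsilon_2$. Lemma 2 shows that this sum is $S^*(w)-S(w)+o_p(T^{-1/2})$, which proves the expansion.

The level claim follows from Chebyshev's inequality, since $n\,\mathbb ES^*(w)^2\le16$ under $H_0$. The power claim follows from (A6).

#### Part (ii)

**Step 1: two families of laws.** Let $\pi$ be uniform. The letters are real analytic, so we can choose disjoint closed cubes $R_0,\dots,R_q\subset(0,1)^d$ such that $w_j$ has no zero on $R_j$ for $0<j<q$. For $j=0,q$, choose a smooth function $\xi_j$ supported in $R_j$, with $|\xi_j|\le1$, $\int\xi_j=0$ and $\int\xi_jw_j\ne0$.

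For $0<j<q$, split $R_j$ into $k\asymp T^{2d/(2q\gamma+d)}$ equal *small cubes*. Note that $k/T\to\infty$. On each small cube, let $\xi_j$ be a sign times a rescaled copy of one fixed bump. The bump is smooth, nonzero, compactly supported, bounded by $1$, and has integral zero. Let $\zeta$ denote the collection of signs, and define
$$K_\zeta^\pm(x,y)=1+\theta\sum_{j=1}^{q-1}\xi_{j-1}(x)\xi_j(y)\pm\theta\,\xi_{q-1}(x)\xi_q(y).$$

The null laws are the chains $K_\zeta^+$. The alternatives come from Lemma 3, with $K_0=K_\zeta^-$ and $K_j(x,y)=2^{1/q}\theta\,\xi_{j-1}(x)\xi_j(y)$. They have $D_{q-1}=0$, and $\mu_q-\bar\mu_q$ has density $2\theta^q\Xi$, where
$$\Xi(x)=\xi_0(x_0)\prod_{0<j<q}\xi_j(x_j)^2\,\xi_q(x_q).$$
As in Section A.2, $S(w)=2\theta^q\int\Xi\prod_iw_i$. Hence $|S(w)|\ge c_4\theta^q$ for a constant $c_4>0$.

Take $\theta=(\eta_T/c_4)^{1/q}$, so that $\theta=o(k^{-\gamma/d})$. The Hölder norm of $K_\zeta^\pm-1$ is $O(\theta k^{\gamma/d})=o(1)$, and all these laws have $\beta(t)\le(C\theta)^t$. They therefore belong to $\mathcal H_\gamma$ for large $T$. It suffices to show that the two mixtures over independent uniform signs are asymptotically indistinguishable.

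**Step 2: factorization.** Partition $[0,1]^d$ into *cells*: $R_0$, $R_q$, the small cubes, and the remaining set. Points of $R_j$ have level $j$. Split the sample into *runs*, the maximal stretches along which the level rises by one at each step. A point with no level is a run by itself. A run from level $0$ to level $q$ is *complete*.

Given $\zeta$, both likelihoods factor over runs. Under the null, the factor is the product of $K_\zeta^+$ along the run. Under the alternative, it is the product of $K_\zeta^-$, plus $2\theta^q\Xi$ if the run is complete.

Each $\xi_j$ integrates to zero on each cell. Integrating backwards along a run, we see that each factor averages to one over the cells visited. So under both mixtures the sequence of cells is i.i.d., with probabilities equal to the volumes, and is independent of $\zeta$.

Condition on this sequence, and link two runs if they visit a common small cube. Different connected components involve disjoint sets of signs. Both conditional mixtures are therefore products over components.

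**Step 3: one component.** Take densities with respect to the uniform law on the product of the visited cells. Expand the product of the $K_\zeta^\pm$ into monomials, one for each subset of steps. A monomial survives averaging over $\zeta$ only if every sign in it occurs an even number of times.

For a component with one run, only the empty subset survives, together with the full subset if the run is complete. For an incomplete run, both densities equal $1$. For a complete run, they equal $1+\theta^q\Xi$ and $1-\theta^q\Xi+2\theta^q\Xi$. In either case they coincide.

Now take a component with $r\ge2$ runs. Let $n_j$ be the number of steps from level $j-1$ to level $j$ in a surviving monomial. Counting the signs at level $j$ shows that $n_j+n_{j+1}$ is even for $0<j<q$. The monomial differs between $K^+$ and $K^-$ only if $n_q$ is odd. Then every $n_j$ is odd, so the monomial is at most $\theta^q$ in absolute value.

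There are at most $2^{rq}$ monomials, and the corrections $2\theta^q\Xi$ contribute at most $C^r\theta^q$. The two densities thus differ by at most $C^r\theta^q$. Both exceed $2^{-r}$ for large $T$, so their squared Hellinger distance is at most $C^r\theta^{2q}$.

**Step 4: counting components.** To a component with $r$ runs, associate its $r$ starting times, a spanning tree of its runs, and for each tree edge a pair of times that share a small cube. The number of possible choices is at most
$$\binom Tr r^{r-2}(q+1)^{2(r-1)}\le(CT)^r.$$
The $r-1$ pairs form a forest on the time indices. For a fixed forest, removing one leaf at a time shows that all the pairs share small cubes with probability at most $k^{1-r}$. The expected number of components with $r$ runs is therefore at most $(CT)^rk^{1-r}$.

Squared Hellinger distance is subadditive over products. Averaging over the common law of the cells, the squared distance between the two mixtures is at most
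$$\theta^{2q}\sum_{r\ge2}(CT)^rk^{1-r}=O(\theta^{2q}T^2/k)=o(1).$$
The average power of the test is thus at most $\alpha+o(1)$, and so is its power at some alternative in the family. $\square$

### A.9 Auxiliary lemmas

The first lemma uses a standard counting argument for mixing sequences, in the manner of Yoshihara (1976).

**Lemma 2.** *Let $U$ be a finite set of integers, and let $Y_t=(X_{t+i})_{i\in U}$ have law $\nu$. Let $\hat\nu$ be the empirical law of $n$ consecutive $Y_t$, and suppose $g_0:=2g|U|^2\le n$. For a function $F$ of $s$ arguments with $|F|\le1$, put $V=\int F\,d(\hat\nu-\nu)^{\otimes s}$. For each integer $p\ge1$,*
$$\mathbb EV^{2p}\le C_{p,s}\{(g_0/n)^{ps}+|U|\beta(g)\}.$$
*If $s=1$ and $\sigma^2=\int F^2d\nu$, the first term can be replaced by $\sum_{l=1}^p(g_0/n)^{2p-l}\sigma^{2l}$.*

*Proof.* Centre $F$ in each argument to obtain $F_0$. Then $|F_0|\le2^s$ and $V=n^{-s}\sum F_0(Y_{t_1},\dots,Y_{t_s})$. Expand $V^{2p}$ as an average over tuples of $2ps$ indices. Link two positions of a tuple when their sets $t+U$ are at distance less than $g$.

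Sort all the observation times involved, and split them into groups at every gap of length at least $g$. By the definition of $\beta$, the joint law of the groups is within $2ps|U|\beta(g)$ of the product of their laws, in total variation. Each group belongs to one connected component. So, at a cost of $C|U|\beta(g)$, we may treat the components as independent, each with its true law.

The expectation then vanishes if some component has a single position, because $F_0$ is centred. Otherwise there are $l\le ps$ components. Each index is linked to at most $g_0$ possible values, so at most $Cn^lg_0^{2ps-l}$ tuples have $l$ components. Summing over $l$ gives the first bound.

When $s=1$, the expectation factors over components. By Cauchy–Schwarz, each component with at least two positions contributes at most $C\sigma^2$. This gives the second bound. $\square$

The second lemma constructs processes whose memory first appears at lag $q$.

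**Lemma 3.** *Let $K_0,K_1,\dots,K_q$ be bounded kernels. Suppose $K_0$ integrates to one against $\pi$ in each argument, and*
$$\int K_1(x,y)\pi(dx)=0,\qquad\int K_q(x,y)\pi(dy)=0,\qquad K_0-\sum_{j=1}^q|K_j|\ge c_0>0.$$
*Then there is a stationary process with $\beta(t)\le(1-c_0)^t$ for which the $\pi^{\otimes t}$-density of $(X_1,\dots,X_t)$ is the following sum. The sum runs over all families of disjoint blocks of $q$ consecutive steps. Each summand is the product of $K_1,\dots,K_q$ along each block and of $K_0$ along all other steps.*

*In particular, $K=K_0$, $D_{q-1}=0$, and $\mu_q-\bar\mu_q$ has density $\prod_{j=1}^qK_j(x_{j-1},x_j)$.*

*Proof.* Give $\mathcal Z=\{\pm1\}^{q-1}$ the uniform law, and use the convention $z_0=z_q=1$. Define
$$\tilde K\{(x,z),(y,z')\}=K_0(x,y)+\sum_{j=1}^qK_j(x,y)\,z_{j-1}z'_j.$$
This kernel is at least $c_0$ and integrates to one in each argument. It therefore defines a stationary Markov chain, which has $\beta(t)\le(1-c_0)^t$ by Doeblin's minorization. Let $X_t$ be its first coordinate.

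Expand the product of the $\tilde K$, and average over the hidden coordinates. A term survives exactly when every step of type $j$ with $1\le j<q$ is followed by a step of type $j+1$, and every step of type $j>1$ is preceded by a step of type $j-1$. These are precisely the families of blocks in the statement. $\square$
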